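# A Converse to the Asymptotics of K-Fold Cross Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when the number of folds, and the random assignment of observations to folds, are irrelevant to first order for K-fold cross validation. Li (2023) shows that this happens for asymptotically linear estimators, because the cross validation error is then close to a sample mean. We prove that it can happen only if the error is close to a sample mean. If the error is insensitive to redrawing the folds for two different values of K, then it is asymptotically linear for every fixed number of folds. The result holds in finite samples and at every scale, for any symmetric estimator, any loss and any i.i.d. data. It needs no moment, stability or consistency condition, and it fails with only one value of K. Consequently, if the errors for two values of K agree to first order and have a nondegenerate limit law with finite variance, then the rate is $\sqrt n$ and the limit is normal. The proof uses a dimension-free inequality for approximation in probability by additive functions, which we derive from the product test of quantum information theory.

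## 1. Introduction

This paper concerns K-fold cross validation with i.i.d. data and a fixed number of folds. For estimators that have an influence function and converge faster than $n^{1/4}$, Li (2023) writes the cross validation error as a sample mean plus an $o_p(n^{-1/2})$ remainder. The summand involves neither K nor the partition. The error is therefore asymptotically normal, and the user's choices do not matter to first order (her Theorem 3.1 and Remark 3.3).

The hypotheses of that theorem are hard to verify for a modern estimator, but its last conclusion concerns observable quantities. A researcher can reshuffle the folds, or change K from 5 to 10, and see whether the answer moves. We ask what follows if it does not. Could the error be insensitive to these choices and still be a nonlinear statistic, with a non-normal $\sqrt n$ limit or a faster rate?

It could not. Up to constants, the noise caused by redrawing the folds at two values of K equals the distance of the errors from a sample mean. Agreement between two values of K then rules out every rate faster than $\sqrt n$, and every non-normal limit at rate $\sqrt n$. With uniform integrability and a monotone learning curve, it also forces the $n^{1/4}$ condition in regression. The results apply equally to the difference between two estimators' errors, and to any cross-fitted average.

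Section 2 discusses earlier work, and Section 3 states the converse theorems. Section 4 treats inference and the comparison of estimators, and Section 5 concludes. All proofs are in the appendix. We measure random variables by

$$\|X\|_0=\big(\mathbb E\min\{1,X^2\}\big)^{1/2}.$$

This satisfies the triangle inequality and $\|cX\|_0\le\max\{1,|c|\}\|X\|_0$. Moreover $X_n=o_p(1)$ if and only if $\|X_n\|_0\to0$.

## 2. Literature Review

Limit theorems for cross validation run from conditions on the estimator to conclusions about the error. Examples are (Dudoit & van der Laan, 2005), (Wager, 2020), (Austern & Zhou, 2020) and (Li, 2023). Bayle, Bayle, Janson and Mackey (2020) center the error at the average risk of the K fits. They characterize its linearity through a remainder involving population expectations, which they bound by stability. Such stability can fail for comparisons (Bayle, Janson, & Mackey, 2025), and Fava (2026) obtains a normal limit in nonregular problems under a locality condition.

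The closest work is (O'Connell & Speiser, 2026), which gives the exact Hoeffding decomposition of the error when the losses have finite variance. It shows that the first order variance is free of K, assuming that the higher order components are negligible. Our relation (A.2) is an analogue of their formula for these components that uses no expectations. We use it to deduce that the higher order terms are negligible.

Chernozhukov et al. (2018) note that the partition is asymptotically irrelevant for cross-fitting under their regularity conditions. Ritzwoller and Romano (2023), whose word "reproducible" we borrow, show that it often matters in practice and explain how to average it away. We know of no earlier result that derives linearity or normality from reproducibility.

Theorem 3.2 belongs to the study of nearly additive functions. Its mean square version follows from the Hoeffding decomposition, and (Kalton & Roberts, 1983) is a counterpart in the uniform norm. For exact equality over finite fields, the problem is direct sum testing (Dinur & Golubev, 2019; Westover, Yu, & Zheng, 2024). In that setting Bhangale, Khot, Liu and Minzer (2024) pass to characters and approximate them by product functions, as we do. We take the product approximation from (Harrow & Montanaro, 2013) and (Soleimanifar & Wright, 2022). The additional step here recovers a single real additive function from a continuum of characters, with no loss in the dimension.

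## 3. Theoretical Properties of Reproducible Cross Validation

Let $\xi_1,\xi_2,\dots$ be i.i.d. Write $\hat s_S$ for the estimator computed from a list $S$ of observations, and $\gamma(\hat s_S;\xi)$ for its loss at $\xi$. The following is our only standing assumption.

**Assumption 3.1** *For each length of $S$, the function $(S,\xi)\mapsto\gamma(\hat s_S;\xi)$ is real valued, measurable, and unchanged by reordering $S$.*

The difference between the losses of two estimators also satisfies it. The K-fold error is

$$\hat{\mathcal L}_{n,K}=\frac1n\sum_{k=1}^K\sum_{i\in I_k}\gamma(\hat s^{(-k)};\xi_i).$$

Here $\hat s^{(-k)}$ is computed without fold $I_k$. The partition is independent of the data and uniform among those whose fold sizes differ by at most one. Different values of K use independent partitions.

Let $\hat{\mathcal L}'_{n,K}$ be the error on the same data with an independent partition. The *partition noise* at scale $a>0$ is

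$$\nu_{n,K}(a)=\big\|a\big(\hat{\mathcal L}_{n,K}-\hat{\mathcal L}'_{n,K}\big)\big\|_0 .$$

The error is *reproducible at rate $n^\delta$* if $\nu_{n,K}(n^\delta)\to0$. It is *asymptotically linear at rate $n^\delta$* if $\hat{\mathcal L}_{n,K}=\frac1n\sum_{i}g_n(\xi_i)+o_p(n^{-\delta})$ for some nonrandom functions $g_n$.

### 3.1 Reproducibility Is Equivalent to Asymptotic Linearity

We compare fold numbers at a common training size $m$. Put $n_J=\lceil Jm/(J-1)\rceil$. Then $J$-fold cross validation on $n_J$ observations has a training set of size $m$. All its training sets have this size if $J-1$ divides $m$.

**Theorem 3.1** *Linearity from Reproducibility: Let $2\le K<K'$, $m\ge2K'^2$, $a>0$, and*

$$\epsilon>\nu_{n_K,K}(a)+\nu_{n_{K'},K'}(a).$$

*There is a measurable function $h$ such that, for every $J\ge2$ for which $J-1$ divides $m$,*

$$\Big\|a\Big(\hat{\mathcal L}_{n_J,J}-\frac1{n_J}\sum_{i=1}^{n_J}h(\xi_i)\Big)\Big\|_0\le C\epsilon .$$

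*The constant $C$ depends only on $K$, $K'$ and $J$.*

For any $h$, the left side is at least $\nu_{n_J,J}(a)/2$ by the triangle inequality. Taking $J=K$ and $J=K'$ shows that the bound is sharp up to its constant. It also follows that the partition noise at two fold numbers controls the noise at all others.

**Corollary 3.1** *Let $K\ne K'$ and $\delta\in\mathbb R$. The K-fold and $K'$-fold errors are both reproducible at rate $n^\delta$ if and only if both are asymptotically linear at that rate. In that case there is one sequence of functions $h_m$ such that, for every fixed $J\ge2$, as $n\to\infty$ through multiples of $J$,*

$$\hat{\mathcal L}_{n,J}=\frac1n\sum_{i=1}^n h_{n(J-1)/J}(\xi_i)+o_p(n^{-\delta}).\tag{1}$$

**Remark 3.1** *One value of K is not enough.* Take $y_i\sim N(0,1)$ and squared error loss. Let $M_1$ predict zero, and let $M_2$ predict $-2(K-1)$ times the training mean. Let $Y_k$ be the sum over fold $k$ and $Y$ the total. If K divides $n$,

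$$n\big(\hat{\mathcal L}_{n,K}(M_2)-\hat{\mathcal L}_{n,K}(M_1)\big)=\frac{4K}{n}\sum_k\big\{(Y-Y_k)^2+(Y-Y_k)Y_k\big\}=4K(K-1)\frac{Y^2}{n}.$$

For other $n$ this holds up to $o_p(1)$. The difference is thus reproducible at rate $n$, although it is quadratic in the data. Multiplying the loss by $|S|^{1-\delta}$ gives an example at any rate.

**Remark 3.2** Two extensions are proved in Appendix A.2.

(a) At rate $\sqrt n$, one value of K does suffice if $\mathbb E[(\gamma(\hat s_S;\xi)-\gamma(s^*;\xi))^2\mid S]=o_p(1)$ as $|S|\to\infty$, for some fixed $s^*$.

(b) Theorem 3.1 covers randomized estimators, provided that every fit uses a fresh seed and Assumption 3.1 holds for each seed.

**Remark 3.3** The conclusion concerns the error, and the estimator itself need not have an influence function. Some restriction on K is also necessary. Leave-one-out has no partition noise, and under Assumption 3.1 it can equal any symmetric statistic.

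### 3.2 Approximation in Probability by Additive Functions

The errors in Theorem 3.1 need not have a mean, or even be tight at scale $a$. We therefore need a substitute for the Hoeffding decomposition.

Let $\xi'$ be an independent copy of $\xi=(\xi_1,\dots,\xi_n)$. For a set $A$ of indices, let $D_Af$ be $f(\xi)$ minus the value of $f$ after $\xi_A$ is replaced by $\xi'_A$. In particular,

$$D_AD_{A^c}f=f(\xi)+f(\xi')-f(\xi'_A,\xi_{A^c})-f(\xi_A,\xi'_{A^c}).$$

**Theorem 3.2** *Additive Approximation: Let $\xi_1,\dots,\xi_n$ be independent and let $f$ be real valued and measurable. Put $\eta(f)^2=2^{-n}\sum_{A}\|D_AD_{A^c}f\|_0^2$, where the sum is over all subsets of $\{1,\dots,n\}$. There is a universal constant $C$ such that*

$$\frac14\,\eta(f)\le\inf_{h_1,\dots,h_n}\Big\|f(\xi)-\sum_{i=1}^nh_i(\xi_i)\Big\|_0\le C\,\eta(f).$$

### 3.3 Asymptotic Normality When K Does Not Matter

**Theorem 3.3** *Rate and Limit Law: Let $2\le K<K'$. Suppose that for some $\delta\in\mathbb R$ and constants $c_n,\theta_n$,*

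$$\hat{\mathcal L}_{n,K}-\hat{\mathcal L}_{n,K'}=c_n+o_p(n^{-\delta}),\qquad n^\delta\big(\hat{\mathcal L}_{n,K}-\theta_n\big)\xrightarrow{d}F,$$

*where $F$ is not a point mass. Then (1) holds and $\delta\le1/2$. If $\delta=1/2$, then $F$ is normal. If $\delta<1/2$, then $F$ has infinite variance.*

The last case occurs, for example, with a constant estimator whose loss has a non-normal stable law.

**Remark 3.4** It is the errors that must agree, and equality of their distributions is not enough. Let the loss be $\omega y$, where $y\sim N(0,1)$ and each fit draws a random sign $\omega$. The error is $N(0,1/n)$ for every K, but it is not reproducible at rate $\sqrt n$.

## 4. Confidence Intervals and Estimator Selection

### 4.1 Centering at the Expected Out-of-Sample Error

Let $EPE_m=\mathbb E\,\gamma(\hat s_S;\xi)$, where $|S|=m$ and $\xi$ is a new observation. Statements about this target require some integrability.

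**Theorem 4.1** *Centering: Suppose the hypotheses of Theorem 3.3 hold with $\delta=1/2$ and $c_n=0$. Suppose that $\sqrt n(\hat{\mathcal L}_{n,J}-\theta_n)$ is uniformly integrable for $J=K,K'$, and that $EPE_m$ is finite and monotone for large $m$. Then $EPE_m$ has a finite limit $EPE_\infty$, and for some $\sigma^2>0$,*

$$EPE_m-EPE_\infty=o(m^{-1/2}),\qquad\sqrt n\big(\hat{\mathcal L}_{n,K}-EPE_n\big)\xrightarrow{d}N(0,\sigma^2).$$

Consider squared error loss and an estimator that is mean square consistent for the conditional mean. Then $EPE_m-EPE_\infty$ is its integrated mean squared error. The $n^{1/4}$ condition of (Li, 2023), in its mean square form, is therefore necessary in this setting.

### 4.2 Standard Errors without an Influence Function

The function $h_m$ is unknown, but (1) says that it is the same for different fold numbers. Let $m$ be a multiple of $(K-1)(K'-1)$, and put $n=n_K$ and $\rho=n_{K'}/n_K<1$. Draw $R$ independent subsamples of size $\rho n$, each without replacement, and let $L_1,\dots,L_R$ be their $K'$-fold errors. Every fit then has training size $m$. Define

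$$\widehat{se}^2=\frac{\rho}{1-\rho}\cdot\frac1R\sum_{\ell=1}^R\big(L_\ell-\hat{\mathcal L}_{n,K}\big)^2.$$

This is a delete-$d$ jackknife (Shao & Wu, 1989), used with a fixed number of replicates as in (Lam, 2022).

**Theorem 4.2** *Studentization: Suppose the K-fold and $K'$-fold errors are reproducible at rate $n^\delta$, and $n^\delta(\hat{\mathcal L}_{n,K}-\theta_n)\xrightarrow{d}N(0,\sigma^2)$ with $\sigma>0$. Then for fixed $R\ge1$,*

$$\big(\hat{\mathcal L}_{n,K}-\theta_n\big)/\widehat{se}\xrightarrow{d}t_R .$$

Under the conditions of Theorem 4.1 we may take $\theta_n=EPE_n$. This gives a confidence interval for the expected out-of-sample error.

### 4.3 First Order Degeneracy

The estimator selection test of (Li, 2023) allows the difference of two errors to have a nondegenerate limit at a rate $n^\delta$ with $\delta>1/2$. By Theorem 3.3, the irrelevance of K never extends to this regime. For any such pair of estimators and any $K\ne K'$, the two test statistics differ by a random amount that is not negligible on the scale of the limit law. No deterministic bias correction removes it.

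## 5. Conclusion

Cross validation is insensitive to the random partition at two values of K exactly when it behaves like a sample mean. If it is also insensitive to the choice between those values, the only possible limit with finite variance is the normal limit at rate $\sqrt n$.

Reproducibility is a property of the sampling distribution. Agreement on a single data set is evidence for it and cannot certify it, in line with the impossibility results of (Luo & Barber, 2024). We have not optimized the dependence of our constants on the fold numbers, and we leave open how fast these may grow with $n$.

## Appendix A. Proofs

We use two elementary inequalities, valid for all real $x$ and $t$:

$$1-\cos tx\le\max\{2,t^2/2\}\min\{1,x^2\},\qquad\int_0^1(1-\cos tx)\,dt\ge\tfrac17\min\{1,x^2\}.\tag{A.1}$$

### A.1 Proof of Theorem 3.1

The proof uses Theorem 3.2, which is proved independently in A.3. The constants in the next two lemmas are universal.

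**Lemma A.1**

*(a) If $A'\subseteq A$, then $\|D_{A'}u\|_0\le2\|D_Au\|_0$. If $A$ and $A'$ are disjoint, then $\|D_{A\cup A'}u\|_0\le\|D_Au\|_0+\|D_{A'}u\|_0$. Here $u$ may also depend on further independent variables.*

*(b) If $X_1,X_2,\dots$ are conditionally i.i.d. and $w\le Nv$ for a positive integer $N$, then $\|\sum_{i\le w}X_i\|_0\le CN\|\sum_{i\le v}X_i\|_0$.*

*(c) For independent symmetric $X_i$, $\|\sum X_i\|_0^2\le\sum\|X_i\|_0^2$. If $\|\sum X_i\|_0\le1/2$, then also $\sum\|X_i\|_0^2\le28\|\sum X_i\|_0^2$.*

*Proof.* (a) The difference $D_{A'}u$ compares $u$ at two dependent copies of $\xi_A$. Compare each of them with a third, independent copy. For the union, replace the coordinates in two stages.

(b) Montgomery-Smith (1993) shows that partial sums of i.i.d. variables satisfy $P(|S_j|>t)\le cP(|S_v|>t/c)$ for all $j\le v$, with $c$ universal. Apply this conditionally and integrate against $2t\,dt$ on $[0,1]$. This gives the case $w\le v$. In general, split the sum into at most $N$ such sums.

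(c) Conditioning on the $|X_i|$ gives $\|\sum X_i\|_0^2\le\mathbb E\min\{1,\sum X_i^2\}\le\sum\|X_i\|_0^2$. For the reverse bound, let $\varphi_i$ be the characteristic function of $X_i$. By (A.1), $\prod\varphi_i\ge1-2\|\sum X_i\|_0^2\ge1/2$ on $[0,1]$. Each $\varphi_i$ is therefore positive there, by continuity. Hence $\sum(1-\varphi_i)\le-\log\prod\varphi_i\le4\|\sum X_i\|_0^2$. Integrate over $[0,1]$ and use (A.1). □

**Lemma A.2** *Let the $\xi_i$ be i.i.d., let $\Gamma$ be a transitive group of permutations of the indices, and let $\eta>0$. Suppose $\|D_AD_{A^c}f\|_0\le\eta$ for all $A$, and $\|f(\xi)-f(\xi_\sigma)\|_0\le\eta$ for all $\sigma\in\Gamma$. Then $\|f-\sum_ih(\xi_i)\|_0\le C\eta$ for some $h$.*

*Proof.* We may assume that $\eta$ is small, since $\|\cdot\|_0\le1$. Theorem 3.2 gives functions $h_i$ with $\|f-\sum h_i(\xi_i)\|_0\le C\eta$. Therefore $\|\sum_i(h_i-h_{\sigma(i)})(\xi_i)\|_0\le C\eta$ for every $\sigma\in\Gamma$.

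Put $X_{ij}=(h_i-h_j)(\xi_i)-(h_i-h_j)(\xi_i')$. Lemma A.1(c) gives $\sum_i\|X_{i\sigma(i)}\|_0^2\le C\eta^2$. Averaging over $\Gamma$ makes each $\sigma(i)$ uniform, so some $j$ satisfies $\sum_i\|X_{ij}\|_0^2\le C\eta^2$. By Lemma A.1(c) again, $\|\sum_iX_{ij}\|_0\le C\eta$.

Fixing a suitable value of $\xi'$ gives a constant $c$ with $\|\sum_i(h_i-h_j)(\xi_i)-c\|_0\le C\eta$. Take $h=h_j+c/n$. □

We now prove the theorem. After multiplying $\gamma$ by $a/m$, we may take $a=m$. Write $X\approx Y$ if $\|X-Y\|_0\le C\epsilon$, with $C$ depending only on $K,K',J$. This relation survives a bounded number of additions. It also survives applying $D_A$, because both terms of $D_AX$ have the law of $X$.

For a training list $S$ and a validation list $T$, define the *fold sum*

$$H(S;T)=\sum_{\xi\in T}\gamma(\hat s_S;\xi).$$

Steps 1 and 2 are written for K folds and $n=n_K$, and apply equally to $K'$. Let $W=n\hat{\mathcal L}_{n,K}$ be the total of the K fold sums.

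By exchangeability, the law of $\hat{\mathcal L}_{n,K}-\hat{\mathcal L}'_{n,K}$ is unchanged if the first partition is fixed. Since $n\le2m$, the triangle inequality gives $W_p\approx W_{p'}$ for any two fixed partitions $p,p'$ with the prescribed fold sizes.

A *block* is a set of $b=\lfloor m/(2K'^2)\rfloor$ indices. Every fold has room for $2K'$ blocks, and $n/b\le8K'^2$.

Say that a fold sum has *order below $d$* if $D_{A_1}\cdots D_{A_d}H\approx0$ for all disjoint sets $A_1,\dots,A_d$. For $d\le2K'$ it suffices to check this for blocks that each lie inside $S$ or inside $T$. Indeed, Lemma A.1(a) lets us cut arbitrary sets into boundedly many pieces and enlarge the pieces to disjoint blocks. If two blocks lie in $T$, the difference is exactly zero, because $H$ is additive in $T$. So only two configurations need checking: no block in $T$, and exactly one.

**Step 1: Every fold sum has order below $2K$.** Fix disjoint blocks $A_1,\dots,A_d$ and put $D=D_{A_1}\cdots D_{A_d}$. Any placement of the blocks in folds extends to a partition. Hence $DW$ is the same, up to $\approx$, for all placements.

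Take $d=2K$. With two blocks in each fold, $DW=0$. With at most one block in fold $k$ and at least two in every other fold, $DW$ equals $D$ applied to the $k$th fold sum. Both configurations are therefore negligible.

**Step 2: Lowering the order.** Let $2\le d<2K$, and suppose every fold sum has order below $d+1$. Then $DH$ changes negligibly when all observations outside the $d$ blocks are replaced by fresh ones.

Take two fresh i.i.d. sequences $Z$ and $\tilde Z$, and define

$$r_k=DH(A_1,\dots,A_d,Z;\tilde Z),\qquad t_{k,j}=DH\big((A_i)_{i\ne j},Z;A_j\big).$$

Here blocks stand for the observations they index. Initial segments of $Z$ and $\tilde Z$ pad the lists to the training and validation sizes of fold $k$. No validation padding is needed in $t_{k,j}$, since $D_{A_j}$ removes it. These variables do not depend on the placement, and every placement satisfies

$$DW\approx\sum_{k\text{ holds no block}}r_k\;+\sum_{(k,j):\ k\text{ holds only }A_j}t_{k,j}.\tag{A.2}$$

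Placing all blocks in fold $l$ gives $\sum_{k\ne l}r_k$. As $l$ is arbitrary, all the $r_k$ agree, up to $\approx$, with one variable $r$, and $DW\approx(K-1)r$. We compare this value with three other placements.

1. If $d\ge3$, put $A_j$ alone in fold $k$ and the others together. This gives $(K-2)r+t_{k,j}$, so $t_{k,j}\approx r$.
2. If $d\ge4$, put two blocks in one fold and the others in a second. This gives $(K-2)r$, so $r\approx0$.
3. If $d=3$ and $K\ge3$, put the blocks in three different folds. By item 1 this gives $(K-3)r+3r$, so again $r\approx0$.

When $r\approx0$ and all $t_{k,j}\approx0$, the fold sums have order below $d$. By downward induction, they have order below 3 whenever $K\ge3$.

Since $K'\ge3$, this applies to a fold sum with training size $m$. By Lemma A.1(b), the fold sum with training size $m$ and validation size $m$ also has order below 3. (The configuration with one block in $T$ does not depend on the validation size.) This covers $K=2$ as well.

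We may now use (A.2) with $d=2$. Putting the two blocks in different folds gives $t_{k,1}+t_{l,2}\approx r$ for $k\ne l$. It follows that

$$t_{k,1}+t_{k,2}\approx r_k\quad\text{for every }k.\tag{A.3}$$

For $K=2$ this holds because the two folds have equal sizes, so that $t_{1,j}=t_{2,j}$. For $K\ge3$, take distinct $k,l,l'$ and write the left side as

$$(t_{k,1}+t_{l,2})+(t_{l',1}+t_{k,2})-(t_{l',1}+t_{l,2}).$$

**Step 3: Comparing the two fold numbers.** Apply (A.3) for both $K$ and $K'$ to a fold with training size $m$, using the same blocks and padding sequences. The left side, which we call $t_1+t_2$, is the same in both cases. The right sides are $r(v)$ and $r(v')$, where

$$r(w)=\sum_{i\le w}D\gamma\big(\hat s_{(A_1,A_2,Z)};\tilde Z_i\big),\qquad v=\Big\lceil\frac m{K-1}\Big\rceil,\qquad v'=\Big\lceil\frac m{K'-1}\Big\rceil .$$

Hence $r(v)-r(v')\approx0$. This is a sum of $v-v'\ge m/(2K'^2)$ conditionally i.i.d. terms. Lemma A.1(b) gives $r(w)\approx0$ for all $w\le2m$, and so $t_1+t_2\approx0$. By Lemma A.1(a),

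$$D_AD_BH(S;T)\approx0\quad\text{for disjoint }A,B\subseteq S,\quad|S|=m,\quad|T|\le2m.\tag{A.4}$$

**Step 4: Two folds.** Let $W_2=H(S;T)+H(T;S)$ with $|S|=|T|=m$. For two blocks in the same fold, $DW_2\approx0$ by (A.4). For two blocks in different folds, $DW_2\approx t_1+t_2\approx0$, because both fold sums have order below 3. Lemma A.1(a) gives $D_AD_{A^c}W_2\approx0$ for all $A$.

The statistic $W_2$ is invariant under permutations within folds and under exchange of the folds. These generate a transitive group, so Lemma A.2 provides $h$ with

$$W_2\approx\sum_{i\le2m}h(\xi_i).$$

**Step 5: $J$ folds.** In this step $B_j$, $B_j'$ and $T$ denote independent samples of size $m/(J-1)$. Let $U_1,\dots,U_{J-1}$ be further samples of this size, and let $V$ consist of $J-2$ more. Define

$$\kappa(B;T)=H(B,V;T)+\frac1{J-1}\Big\{H(U_1,\dots,U_{J-1};T)-\sum_jH(U_j,V;T)\Big\}.$$

In $H(U_1,\dots,U_{J-1};T)$, replace the $U_j$ by the $B_j$ one at a time. By (A.4), the $j$th change is $\approx H(B_j,V;T)-H(U_j,V;T)$. Summing the changes gives

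$$H(B_1,\dots,B_{J-1};T)\approx\sum_j\kappa(B_j;T).\tag{A.5}$$

Write $h(B)=\sum_{\xi\in B}h(\xi)$, and define the symmetric function

$$\lambda(B,B')=\kappa(B;B')+\kappa(B';B)-\frac{h(B)+h(B')}{J-1}.$$

Split each fold of $W_2$ into $J-1$ samples. Step 4 and (A.5) give

$$\Lambda:=\sum_{j,l\le J-1}\lambda(B_j,B_l')\approx0 .$$

Applying $D_{B_1}D_{B_1'}$ gives $D_{B_1}D_{B_1'}\lambda(B_1,B_1')\approx0$. Therefore $0\approx D_{B_1}\Lambda\approx(J-1)D_{B_1}\lambda(B_1,B_1')$. So $\lambda$ changes negligibly when either argument is redrawn. Hence $\Lambda\approx(J-1)^2\lambda(B_1,B_1')$, and $\lambda(B_1,B_1')\approx0$.

Finally, let $B_1,\dots,B_J$ be the folds of $J$-fold cross validation. By (A.5),

$$n_J\hat{\mathcal L}_{n_J,J}-\sum_kh(B_k)\approx\sum_{k<l}\lambda(B_k,B_l)\approx0 .$$

Since $a=m\le n_J$, the theorem follows. □

### A.2 Proof of Corollary 3.1 and Remark 3.2

Linearity implies reproducibility because the linear term does not involve the partition. Conversely, under reproducibility, Theorem 3.1 with $a=m^\delta$ and $\epsilon=\epsilon_m\to0$ gives (1).

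It remains to prove linearity for $J\in\{K,K'\}$ without assuming that $J$ divides $n$. Let $W=n\hat{\mathcal L}_{n,J}$, and take disjoint sets $A,B$ of size at most $\lfloor n/(2J)\rfloor$. By reproducibility we may move both into one fold, changing $D_AD_BW$ by $o_p(n^{1-\delta})$. Then $D_AD_BW$ is a sum of $J-1$ terms of the form (A.4), each at its own training size. So it is $o_p(n^{1-\delta})$, uniformly in $A$ and $B$. Apply Lemma A.1(a), and then Lemma A.2 with the full permutation group, to $n^{\delta-1}W$.

For Remark 3.2(a), let $\approx$ mean equality up to $o_p(\sqrt m)$. For $d\ge2$ we have $t_{k,j}=\sum_{i\in A_j}\{u(\xi_i)-u(\xi_i')\}$. Here $u$ is a signed sum of fitted losses whose signs add to zero, so its conditional second moment is $o_p(1)$. The conditional Chebyshev inequality gives $t_{k,j}\approx0$. The relations in Step 2 then give $r\approx0$ for every $d\ge2$ from a single K. Lemma A.1 yields (A.4), and Steps 4 and 5 are unchanged.

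For Remark 3.2(b), consider two runs that share the partition and all seeds but one. Both are close to a third run with independent partition and seeds. Hence $H_\omega(S;T)\approx H_{\omega'}(S;T)$ for independent seeds $\omega,\omega'$. By Fubini's theorem we can fix one value of $\omega'$ for each training size so that this relation persists. Lemma A.1(b) extends it to all validation sizes up to $2m$. Every error in the theorem is thus close to the error of one deterministic estimator, to which the theorem applies. □

### A.3 Proof of Theorem 3.2

We use the following bound for the product test (Soleimanifar & Wright, 2022, Theorem 15 of the arXiv version).

*Let $\psi$ be a unit vector in a tensor product of $n$ finite dimensional complex Hilbert spaces. Let $\omega$ be the maximum of $|\langle\psi,u_1\otimes\cdots\otimes u_n\rangle|^2$ over unit vectors $u_i$. Let $\mathrm{SWAP}_A$ exchange the two copies of each factor indexed by $A$. Then*

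$$2^{-n}\sum_A\big\langle\psi\otimes\psi,\ \mathrm{SWAP}_A(\psi\otimes\psi)\big\rangle\le\frac{2+\omega^2}3 .\tag{A.6}$$

We also need a version on an interval of the Fourier analysis of linearity testing (Bellare et al., 1996).

**Lemma A.3** *Let $w:[0,3]\to\mathbb C$ be measurable with $|w|=1$, and put*

$$\beta^2=\int_0^2\!\!\int_0^1|w(s)w(t)-w(s+t)|^2\,dt\,ds .$$

*Then $\inf_{\mu\in\mathbb R}\int_0^1|w(t)-e^{\mathrm i\mu t}|^2dt\le9\beta^2$.*

*Proof.* Both $w(1+x)w(y)$ and $w(1+y)w(x)$ are within $\beta$ of $w(1+x+y)$ in $L^2([0,1]^2)$. Fixing a suitable $y$ gives a real $\theta$ with $\|w(1+\cdot)-e^{\mathrm i\theta}w\|_{L^2[0,1]}\le2\beta$. Multiplying $w(t)$ by $e^{-\mathrm i\theta t}$ changes neither side of the claim, so we may take $\theta=0$.

Let $\tilde w$ be the periodic extension of $w|_{[0,1)}$, with Fourier coefficients $c_k$. Then $\tilde w(s)\tilde w(t)$ is within $3\beta$ of $\tilde w(s+t)$ in $L^2([0,1]^2)$. Since $\sum|c_k|^2=1$,

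$$1-\tfrac92\beta^2\le\operatorname{Re}\int_0^1\!\!\int_0^1\tilde w(s)\tilde w(t)\overline{\tilde w(s+t)}\,ds\,dt=\sum_k|c_k|^2\operatorname{Re}c_k\le\sup_k\operatorname{Re}c_k .$$

The claim follows from $\int_0^1|w(t)-e^{2\pi\mathrm ikt}|^2dt=2-2\operatorname{Re}c_k$. □

The lower bound in the theorem holds because $D_AD_{A^c}$ annihilates additive functions and has four terms.

For the upper bound, note that both sides are continuous in $f$ with respect to $\|\cdot\|_0$. Functions that depend on each coordinate through a finite partition are dense. We may therefore assume that each $\xi_i$ takes finitely many values, with law $P_i$. Fix $\eta>\eta(f)$. We may assume that $\eta$ is below a small universal constant.

**Step 1: Each character of $f$ is nearly a product.** The function $\psi_t=e^{\mathrm itf}$ is a unit vector in $\bigotimes_iL^2(P_i)$. For this vector the left side of (A.6) equals

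$$2^{-n}\sum_A\mathbb E\cos(tD_AD_{A^c}f).$$

By (A.1), this is at least $1-5\eta^2$ for $0\le t\le3$. Hence $1-\omega^2\le15\eta^2$. Some product $U=\prod_iu_{i,t}(\xi_i)$ therefore satisfies $\mathbb E|\psi_t-U|^2=2-2\sqrt\omega\le30\eta^2$.

Replace each $u_{i,t}$ by its phase, taken to be 1 at zeros. This moves $U$ by $\big||U|-1\big|\le|U-\psi_t|$. So we may assume that $|u_{i,t}|=1$ and

$$\mathbb E\Big|e^{\mathrm itf}-\prod_iu_{i,t}(\xi_i)\Big|^2\le C\eta^2,\qquad0\le t\le3.\tag{A.7}$$

Since $\psi_t$ is uniformly continuous in $t$, the $u_{i,t}$ can be chosen piecewise constant in $t$, and hence measurable.

**Step 2: The factors are nearly characters in $t$.** For $s\in[0,2]$ and $t\in[0,1]$, put

$$w_i(t)=u_{i,t}(\xi_i)\overline{u_{i,t}(\xi_i')},\qquad z_i=w_i(s)w_i(t)\overline{w_i(s+t)} .$$

The $z_i$ are independent with modulus one, and $\mathbb Ez_i=|\mathbb E\,u_{i,s}u_{i,t}\overline{u_{i,s+t}}|^2\in[0,1]$. Because $\psi_s\psi_t=\psi_{s+t}$, (A.7) gives $\mathbb E|\prod z_i-1|^2\le C\eta^2$. Thus $\prod\mathbb Ez_i\ge1-C\eta^2$, and

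$$\sum_i\mathbb E|z_i-1|^2=2\sum_i(1-\mathbb Ez_i)\le-2\log\prod_i\mathbb Ez_i\le C\eta^2 .$$

This bounds the sum of the defects over all coordinates, which is why no factor of $n$ appears.

Integrate over $s$ and $t$, and apply Lemma A.3 for each $i$ and each value of $(\xi_i,\xi_i')$. Then fix a value $x'$ of $\xi'$ at which the resulting total error is at most its mean. We obtain real functions $h_i$ with

$$\sum_i\int_0^1\mathbb E\big|u_{i,t}(\xi_i)-u_{i,t}(x_i')e^{\mathrm ith_i(\xi_i)}\big|^2dt\le C\eta^2.\tag{A.8}$$

**Step 3: Returning to the real line.** Put $y_{i,t}=u_{i,t}(\xi_i)e^{-\mathrm ith_i(\xi_i)}$. By (A.8), $\sum_i\int_0^1\operatorname{Var}(y_{i,t})\,dt\le C\eta^2$. These variables are independent with modulus one, so

$$\operatorname{Var}\Big(\prod_iy_{i,t}\Big)=1-\prod_i\big(1-\operatorname{Var}(y_{i,t})\big)\le\sum_i\operatorname{Var}(y_{i,t}).$$

Let $G=f-\sum_ih_i(\xi_i)$, and let $G'$ be an independent copy. By (A.7), $e^{\mathrm itG}$ is within $C\eta$ of $\prod_iy_{i,t}$ in $L^2$. Using (A.1),

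$$\tfrac17\|G-G'\|_0^2\le\int_0^1\mathbb E\big[1-\cos t(G-G')\big]dt=\int_0^1\operatorname{Var}\big(e^{\mathrm itG}\big)dt\le C\eta^2 .$$

Fix a suitable value of $G'$ and add it to $h_1$. Letting $\eta\downarrow\eta(f)$ completes the proof. □

### A.4 Proof of Theorem 3.3

Both $\hat{\mathcal L}_{n,K}$ and $\hat{\mathcal L}'_{n,K}$ equal $\hat{\mathcal L}_{n,K'}+c_n+o_p(n^{-\delta})$. So the K-fold error is reproducible, and by the same argument so is the $K'$-fold error. Corollary 3.1 gives (1). After centering, both errors have the limit $F$.

Let $m\to\infty$ through multiples of $(K-1)(K'-1)$. Put $n=n_K$, so that $n_{K'}=\rho n$ for a constant $\rho<1$. Let $\varphi_m$ and $\chi$ be the squared moduli of the characteristic functions of $h_m(\xi_1)$ and $F$. Applying (1) to both fold numbers gives

$$\varphi_m\big(tn^{\delta-1}\big)^n\to\chi(t),\qquad\varphi_m\big(t(\rho n)^{\delta-1}\big)^{\rho n}\to\chi(t).$$

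Therefore $\chi(\rho^{1-\delta}t)=\chi(t)^\rho$ for all $t$. This is the classical functional equation of a semistable law.

As $F$ is not a point mass, there is a $t_0$ with $0<\chi(t_0)<1$. This excludes $\delta=1$. If $\delta>1$, then $\chi(\rho^{j(\delta-1)}t_0)=\chi(t_0)^{\rho^{-j}}\to0$ as $j\to\infty$, contradicting continuity at zero.

So $\delta<1$. For $t\ne0$, put $s_j=\rho^{j(1-\delta)}t\to0$. Then $\chi(t)^{\rho^j}=\chi(s_j)\to1$, so $\chi(t)>0$, and

$$\frac{-\log\chi(s_j)}{s_j^2}=\rho^{j(2\delta-1)}\,\frac{-\log\chi(t)}{t^2}.$$

The left side tends to the variance of $F$, which lies in $(0,\infty]$.

- If $\delta>1/2$, the right side tends to zero, a contradiction.
- If $\delta<1/2$, taking $t=t_0$ shows that the variance is infinite.
- If $\delta=1/2$, then $\chi(t)=e^{-\sigma^2t^2}$ for a finite $\sigma^2>0$. The difference of two independent draws from $F$ is then normal, and Cramér's decomposition theorem shows that $F$ is normal. □

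### A.5 Proof of Theorem 4.1

By Theorem 3.3, $F=N(\mu,\sigma^2)$. Uniform integrability gives $\sqrt n(\mathbb E\hat{\mathcal L}_{n,J}-\theta_n)\to\mu$ for $J=K,K'$. Put $\alpha=(K-1)/K$ and $\alpha'=(K'-1)/K'$. Along multiples of $KK'$,

$$EPE_{\alpha n}-EPE_{\alpha'n}=o(n^{-1/2}).$$

Fix $1<q<\alpha'/\alpha$. For large $m$, the interval $[m,\lceil qm\rceil]$ lies inside $[\alpha n,\alpha'n]$ for some multiple $n$ of $KK'$. Monotonicity gives $EPE_m-EPE_{\lceil qm\rceil}=o(m^{-1/2})$. Summing along the iterates of $m\mapsto\lceil qm\rceil$ shows that the limit is finite and that $EPE_m-EPE_\infty=o(m^{-1/2})$.

The mean of $\hat{\mathcal L}_{n,K}$ is an average of values $EPE_m$ with $m\ge(n-1)/2$. It therefore equals $EPE_n+o(n^{-1/2})$, and the result follows. □

### A.6 Proof of Theorem 4.2

Let $N_\ell$ be the $\ell$th subsample and put $X_{ni}=n^{\delta-1}(h_m(\xi_i)-\theta_n)$. Each subsample is itself an i.i.d. sample, so (1) gives

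$$n^\delta(\hat{\mathcal L}_{n,K}-\theta_n)=\sum_{i\le n}X_{ni}+o_p(1),\qquad n^\delta(L_\ell-\theta_n)=\frac1\rho\sum_{i\in N_\ell}X_{ni}+o_p(1).$$

The $n$th power of the characteristic function of $X_{n1}$ converges locally uniformly to $e^{-\sigma^2t^2/2}$. Its continuous logarithm therefore converges too. Hence a sum of $pn+o(n)$ of these variables converges in law to $N(0,p\sigma^2)$.

The subsamples divide the indices into $2^R$ cells. A cell lying in exactly $j$ subsamples has relative size converging in probability to $\rho^j(1-\rho)^{R-j}$. Given the cells, their sums are independent.

It follows that $n^\delta(\hat{\mathcal L}_{n,K}-\theta_n)$ and the $R$ variables $n^\delta(L_\ell-\hat{\mathcal L}_{n,K})$ have a joint normal limit. The first has variance $\sigma^2$, and the others have variance $\sigma^2(1-\rho)/\rho$. Each subsample has relative size $\rho$ and each pair overlaps in a fraction $\rho^2$, so all covariances vanish. The studentized ratio therefore converges to $t_R$. □
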